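# A Short Proof of the VAPOR Regret Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** VAPOR is a Bayesian reinforcement learning algorithm that explores by maximizing a concave function of the occupancy measure. Tarbouriech, Lattimore and O'Donoghue showed that its Bayes regret is $\widetilde O(L\sqrt{SAT})$. Their proof builds a surrogate posterior with Gaussian rewards and carries two stochastic dominance theorems through the Bellman recursion. We give a direct proof that needs none of these steps. We run the true optimal policy in the posterior mean model, where the uncertainty about the transitions becomes a sub-Gaussian error in the rewards. Optimism then follows from Jensen's inequality. The original analysis also uses a pointwise bound on posterior concentration that can fail under its assumptions. We prove the theorem without that bound, and recover the original constant whenever it holds.

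## 1 Introduction

An agent in reinforcement learning (RL) must collect reward while learning how its environment works. The VAPOR algorithm of Tarbouriech, Lattimore and O'Donoghue [1] balances these goals by solving one concave program per episode. Their main result [1, Theorem 2] is a Bayes regret bound of $\widetilde O(L\sqrt{SAT})$ for horizon $L$, $S$ states, $A$ actions and $T$ steps, with both rewards and transitions unknown.

The unknown transitions are the source of difficulty. VAPOR optimizes over the occupancy measures of the posterior mean model. The natural point of comparison is the posterior probability that the optimal policy visits each state-action pair, but this need not be feasible, because the optimal policy is correlated with the transitions. In [1] the problem is handled by changing the posterior.

We instead change the point of comparison, to **the occupancy measure of the true optimal policy in the posterior mean model**.

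- We show that this measure represents the optimal value exactly, up to a sub-Gaussian perturbation of the rewards, and deduce that VAPOR is optimistic (Section 3).
- We derive the regret bound for the unmodified algorithm, and find that its inflation factor $3.6$ can be lowered to $1$ (Section 4).
- We replace the pointwise concentration bound used in [1] with a bound in expectation that holds for every reward prior allowed there (Section 4).

Appendix B contains all the proofs. They use no result from [1]. Beyond elementary probability, they need only Dirichlet conjugacy and Hoeffding's lemma.

## 2 Preliminaries

The Markov decision process (MDP) has $S$ states, split into layers $\mathcal S_1,\dots,\mathcal S_L$, and $A$ actions. Episodes start from a known distribution $\rho$ on $\mathcal S_1$ and end in a terminal state of value zero. A state-action pair $x=(s,a)$ in layer $l$ has a reward law $R_x$ with mean $r(x)$ and a distribution $P_x$ over the next layer. We put $h(x)=L-l$. The value of a policy $\pi$ is $V^\pi$, and the optimal values satisfy

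$$Q^\star(x)=r(x)+P_x\cdot V^\star,\qquad V^\star(s)=\max_a Q^\star(s,a).$$

The policy $\pi^\star$ is greedy for $Q^\star$, with a fixed rule for ties.

**Occupancy measures.** The occupancy measure of a policy gives the probability that it visits each pair. Under transitions $P$, these measures form the compact convex set $\Lambda(P)$ of nonnegative solutions to

$$\sum_a\lambda(s,a)-\sum_x\lambda(x)P_x(s)=\rho(s)\qquad\text{for all nonterminal } s. \tag{1}$$

Every $\lambda\in\Lambda(P)$ has mass one on each layer, and is the occupancy measure of the policy $\pi(a\mid s)\propto\lambda(s,a)$.

**Sub-Gaussian variables.** We call $X$ $\upsilon$-sub-Gaussian if $\mathbb E e^{\beta(X-\mathbb EX)}\le e^{\beta^2\upsilon^2/2}$ for all real $\beta$. Hoeffding's lemma [2, Lemma 2.2] says that a variable confined to an interval of length $d$ is $d/2$-sub-Gaussian.

**Bayesian RL.** The MDP is drawn from a known prior under which all the $R_x$ and $P_x$ are independent. Given the MDP, each visit produces a fresh, independent reward and next state. This is the setting of [1], whose two assumptions we keep.

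**Assumption 1.** Almost surely, $r(x)\in[0,1]$ and $R_x$ is $\nu$-sub-Gaussian, for a constant $\nu>0$.

**Assumption 2.** Each $P_x$ has a Dirichlet prior whose parameters sum to at least one.

Let $\mathcal F_t$ be the history before episode $t$, and let $n^t(x)$ count its visits to $x$. The likelihood of a history factorizes over the $R_x$ and $P_x$, so they remain independent given $\mathcal F_t$. The posterior of $R_x$ is its prior updated with the $n^t(x)$ rewards seen at $x$. The posterior of $P_x$ is Dirichlet, with parameter sum $\alpha^t(x)\ge 1+n^t(x)$. We write $\bar r^t$ and $\bar P^t$ for the posterior means.

Over $N$ episodes, or $T=NL$ steps, policies $\pi^1,\dots,\pi^N$ have Bayes regret

$$\mathcal{BR}(T)=\mathbb E\sum_{t=1}^N\rho\cdot\big(V^\star-V^{\pi^t}\big).$$

**VAPOR.** Let $\sigma^t(x)$ be a sub-Gaussian parameter of $r(x)$ under the posterior. Define

$$\hat\sigma^t(x)^2=\kappa^2\sigma^t(x)^2+\frac{h(x)^2}{\alpha^t(x)},\qquad
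\mathcal V^t(\lambda)=\sum_x\lambda(x)\left(\bar r^t(x)+\hat\sigma^t(x)\sqrt{2\log\frac1{\lambda(x)}}\right),$$

where terms with $\lambda(x)=0$ vanish. In episode $t$, VAPOR finds a maximizer $\lambda^t$ of $\mathcal V^t$ over $\Lambda(\bar P^t)$ and plays $\pi^t(a\mid s)\propto\lambda^t(s,a)$. The algorithm in [1] has $\kappa=3.6$. We allow any constant $\kappa\ge1$.

### 2.1 Previous Approach to the Regret Bound

The only earlier proof we know of is the one in [1]. It has five stages.

1. Optimism is proved for known transitions, using recursively defined optimality events and the Donsker–Varadhan formula.
2. A surrogate posterior is defined, with known transitions and Gaussian rewards.
3. Gaussians are shown to dominate the true uncertainties in the increasing convex order. For transitions this is a theorem of Osband and Van Roy [3]. For rewards it is a new comparison theorem, resting on a numerical inequality for the error function that produces the factor $3.6$.
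4. The dominance is propagated by induction through two random Bellman operators, and the regret is transferred to the surrogate.
5. The bonuses are summed using Cauchy–Schwarz and a count of visits.

We keep the last stage and a weighted form of the inequality behind the first. Lemmas 1 and 2 below replace stages 2 to 4.

## 3 A Direct Approach to Optimism

In this section we fix an episode, drop the index $t$, and take expectations under the posterior.

**Definition 1.** Let $\mu\in\Lambda(\bar P)$ be the occupancy measure of $\pi^\star$ under the mean transitions $\bar P$, and let

$$\xi(x)=r(x)-\bar r(x)+(P_x-\bar P_x)\cdot V^\star .$$

Both $\mu$ and $\xi$ are random, but the set $\Lambda(\bar P)$ is fixed. Hence $\mathbb E\mu$ is feasible for VAPOR. The following form of the standard value-difference identity shows that nothing is lost by moving to the mean model.

**Lemma 1.** *For every realization of the MDP, $\rho\cdot V^\star=\mu\cdot(\bar r+\xi)$.*

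The values of $V^\star$ that enter $\xi(x)$ depend only on later layers. We may therefore treat them as fixed when bounding $\xi(x)$.

**Lemma 2.** *For every pair $x$ and every real $\beta$,*

$$\mathbb E e^{\beta\xi(x)}\le\exp\left(\frac{\beta^2}2\Big(\sigma(x)^2+\frac{h(x)^2}{4\alpha(x)}\Big)\right)\le e^{\beta^2\hat\sigma(x)^2/2}.$$

The errors $\xi(x)$ are dependent on one another and on $\mu$. This does no harm, because the VAPOR bonus bounds $\mathbb E[\mu(x)\xi(x)]$ for each $x$ whatever the dependence is.

**Lemma 3.** *The VAPOR objective is optimistic:*

$$\mathbb E[\rho\cdot V^\star]\le\mathcal V(\mathbb E\mu)\le\max_{\lambda\in\Lambda(\bar P)}\mathcal V(\lambda).$$

### 3.1 Instructive Example

Take two layers, one initial state and two actions. Action $a$ leads to a good state with probability $p_a$, and otherwise to a bad state, where $p_1,p_2$ are independent and uniform on $[0,1]$. The reward is one at the good state and zero elsewhere.

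The optimal policy reaches the good state with probability $\mathbb E\max(p_1,p_2)=2/3$. Every measure in $\Lambda(\bar P)$ gives that state mass $1/2$, so the true visitation probabilities are infeasible. In Lemma 1, the feasible measure $\mu$ earns $\mu\cdot\bar r=1/2$. The other $1/6$ is $\mathbb E[\mu\cdot\xi]$, which arises because $\mu$ selects the larger of the two errors $p_a-1/2$.

## 4 Bayesian Regret Analysis

It remains to show that the bonuses shrink. Let $\sigma^t_{\min}(x)$ be the least sub-Gaussian parameter of $r(x)$ given $\mathcal F_t$. In [1], Assumption 1 is said to imply that it is at most

$$c^t(x)=\sqrt{\frac{\nu^2+1}{n^t(x)\vee1}}.$$

This can fail. Let $r(x)$ be uniform on $\{0,1\}$, with Gaussian noise. After any number of observations, there is positive probability that both values keep posterior mass at least $1/4$. On that event the posterior variance, and hence $\sigma^t_{\min}(x)^2$, is at least $3/16$.

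The rate is nevertheless correct on average, which is all that Bayes regret requires.

**Lemma 4.** *Let $u_n(x)$ be the least sub-Gaussian parameter of $r(x)$ given $n$ independent draws from $R_x$. Under Assumption 1, $u_0(x)\le1/2$, and $\mathbb E\,u_n(x)^2\le 23\nu^2/n$ for $n\ge1$.*

We therefore let VAPOR use any $\mathcal F_t$-measurable parameter with

$$\sigma^t_{\min}(x)\le\sigma^t(x)\le\max\{\sigma^t_{\min}(x),\,c^t(x)\}. \tag{2}$$

This includes the least parameter and every choice covered by the analysis in [1]. It places no restriction on the prior.

**Theorem 1.** *Under Assumptions 1 and 2, VAPOR satisfies*

$$\mathcal{BR}(T)\le\sqrt{2\big(24\kappa^2(\nu^2+1)+L^2\big)\,TSA\log(SA)\,(2+\log N)}=\widetilde O\big(L\sqrt{SAT}\big). \tag{3}$$

*If moreover $\sigma^t\le c^t$ almost surely for all $t$, then*

$$\mathcal{BR}(T)\le\sqrt{2\big(\kappa^2(\nu^2+1)+L^2\big)\,TSA\log(SA)\,(1+\log N)}. \tag{4}$$

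For $\kappa=3.6$, inequality (3) gives [1, Theorem 2], and (4) is the explicit bound displayed in its proof. If the transitions are known, the terms $h^2/\alpha$ and $L^2$ can be deleted throughout. Then (4) with $\kappa=1$ is the bound of [1, Theorem 1].

## 5 Connections

**Value-difference identities.** Lemma 1 is a case of the well-known simulation lemma. The closest use we know of is by Russo [4, Lemmas 3 and 5]. He runs the true optimal policy in a perturbed empirical model to show that randomized value functions are optimistic with constant probability. There the optimal policy is fixed and the perturbation is independent noise. Here both are functions of the random MDP, and the VAPOR bonus pays for their correlation.

**Optimistic sampling and K-learning.** The inequality behind Lemma 3 extends a bound of O'Donoghue and Lattimore [5], also used in [1], from indicator weights to weights in $[0,1]$. It is closely related to the selection-bias bounds of Russo and Zou [6]. The Cauchy–Schwarz step in Theorem 1 follows [1, 5]. The analysis of K-learning [7] also combines exponential moments with independence between layers, in a Bellman recursion with a single temperature.

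**Posterior concentration.** The martingale argument in Lemma 2 is Elder's [8], applied directly to a linear function of a Dirichlet vector. Lemma 4 applies a textbook symmetrization argument [2, Theorem 2.1] conditionally on the data.

**Posterior sampling.** Goo and Hong [9] recently obtained the minimax leading-order Bayes regret for posterior sampling under arbitrary priors. Their argument starts from the fact that the sampled and true models have the same conditional law, so it does not directly apply to VAPOR.

## 6 Conclusion

VAPOR is optimistic because the mean occupancy measure of the optimal policy in the mean model is feasible and has objective at least $\mathbb E[\rho\cdot V^\star]$. With this point of comparison, unknown transitions require only one bound on a moment generating function. No surrogate posterior or stochastic ordering is needed.

# Appendix

## A Limitations

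The proof relies on the layered structure and the independent priors, as does the proof in [1]. Also as in [1], $\sigma^t$ must be a valid sub-Gaussian parameter of the posterior. We make no claim about the variant that uses $c^t$ even when $c^t<\sigma^t_{\min}$.

## B Proofs

### B.1 Proof of Lemma 1

By definition, $\bar r(x)+\xi(x)=Q^\star(x)-\bar P_x\cdot V^\star$. Moreover, $Q^\star(s,a)=V^\star(s)$ whenever $\mu(s,a)>0$. Applying (1) to $\mu\in\Lambda(\bar P)$ gives

$$\mu\cdot(\bar r+\xi)=\sum_sV^\star(s)\Big(\sum_a\mu(s,a)-\sum_x\mu(x)\bar P_x(s)\Big)=\rho\cdot V^\star.\qquad\square$$

### B.2 Proof of Lemma 2

Write $h=h(x)$ and $\alpha=\alpha(x)$. Fix a function $v$ from the next layer to $[0,h]$. Given $P_x$, draw states $y_1,y_2,\dots$ independently from it. By Dirichlet conjugacy,

$$M_k:=\mathbb E[P_x\cdot v\mid y_1,\dots,y_k]=\frac{\alpha\,\bar P_x\cdot v+v(y_1)+\dots+v(y_k)}{\alpha+k}.$$

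This bounded martingale starts at $\bar P_x\cdot v$ and converges to $P_x\cdot v$ by the law of large numbers. Given $y_1,\dots,y_{k-1}$, its $k$th increment lies in an interval of length $h/(\alpha+k)$. Hoeffding's lemma for each increment, followed by bounded convergence, yields

$$\mathbb E e^{\beta(P_x-\bar P_x)\cdot v}\le\exp\Big(\frac{\beta^2h^2}8\sum_{k\ge1}\frac1{(\alpha+k)^2}\Big)\le\exp\Big(\frac{\beta^2h^2}{8\alpha}\Big).$$

The restriction of $V^\star$ to the next layer takes values in $[0,h]$ and is determined by the layers after $x$. So this restriction, $P_x$ and $r(x)$ are independent. Condition on the restriction and take it as $v$. Multiplying the last display by $\mathbb Ee^{\beta(r(x)-\bar r(x))}\le e^{\beta^2\sigma(x)^2/2}$ proves the first inequality. The second holds because $\kappa\ge1$. $\square$

### B.3 Proof of Lemma 3

Let $m=\mathbb E\mu$, which lies in $\Lambda(\bar P)$ because (1) is linear. Fix a pair $x$ with $m(x)>0$ and suppress it from the notation. For $\beta>0$, apply Jensen's inequality with the probability density $\mu/m$, and then use $\mu\le1$ and Lemma 2:

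$$\exp\Big(\frac{\beta\,\mathbb E[\mu\xi]}m\Big)\le\frac{\mathbb E[\mu e^{\beta\xi}]}m\le\frac{e^{\beta^2\hat\sigma^2/2}}m.$$

Taking logarithms,

$$\mathbb E[\mu\xi]\le m\inf_{\beta>0}\Big(\frac{\beta\hat\sigma^2}2+\frac{\log(1/m)}\beta\Big)=m\hat\sigma\sqrt{2\log(1/m)}.$$

If $m(x)=0$, then $\mu(x)=0$ almost surely and the pair contributes nothing. Summing over $x$ and using Lemma 1 gives $\mathbb E[\rho\cdot V^\star]\le\mathcal V(m)$. $\square$

### B.4 Proof of Lemma 4

The case $n=0$ is Hoeffding's lemma. For $n\ge1$, write $r=r(x)$, let $D$ denote the $n$ draws, and let $r'$ be a conditionally independent copy of $r$ given $D$. Set

$$W=r-r',\qquad b=16\nu^2/n,\qquad K=\mathbb E\big[e^{W^2/b}\mid D\big]\ge1.$$

The exponential series gives $\mathbb E[W^{2k}\mid D]\le k!\,b^kK\le k!\,(bK)^k$ for $k\ge1$. By Jensen's inequality, the symmetry of $W$ given $D$, and $(2k)!\ge2^k(k!)^2$,

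$$\mathbb E\big[e^{\beta(r-\mathbb E[r\mid D])}\mid D\big]\le\mathbb E\big[e^{\beta W}\mid D\big]\le\sum_{k\ge0}\frac{k!\,(\beta^2bK)^k}{(2k)!}\le e^{\beta^2bK/2}.$$

Thus $u_n(x)^2\le bK$.

To bound $\mathbb EK$, let $Y$ be the sample mean. The variables $Z=r-Y$ and $Z'=r'-Y$ have the same law, and Assumption 1 gives $\mathbb Ee^{\beta Z}\le e^{\beta^2\nu^2/(2n)}=e^{\beta^2b/32}$. Let $G$ be an independent standard Gaussian. Since $W^2\le\frac12(4Z^2+4Z'^2)$, convexity gives

$$\mathbb EK\le\mathbb Ee^{4Z^2/b}=\mathbb Ee^{\sqrt{8/b}\,GZ}\le\mathbb Ee^{G^2/4}=\sqrt2.$$

Hence $\mathbb E\,u_n(x)^2\le16\sqrt2\,\nu^2/n\le23\nu^2/n$. $\square$

### B.5 Proof of Theorem 1

Let $I^t(x)$ indicate a visit to $x$ in episode $t$, and condition on $\mathcal F_t$. The probability of any path under $\pi^t$ is a constant times a product of transition probabilities from distinct layers. These factors are independent of one another and of $r$. Averaging over the posterior therefore replaces $P$ by $\bar P^t$ and $r$ by $\bar r^t$:

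$$\mathbb E[I^t(x)\mid\mathcal F_t]=\lambda^t(x),\qquad \mathbb E[\rho\cdot V^{\pi^t}\mid\mathcal F_t]=\lambda^t\cdot\bar r^t.$$

By Lemma 3, $\mathbb E[\rho\cdot V^\star\mid\mathcal F_t]\le\mathcal V^t(\lambda^t)$. Subtracting and summing over episodes,

$$\mathcal{BR}(T)\le\mathbb E\sum_{t,x}\lambda^t(x)\hat\sigma^t(x)\sqrt{2\log\frac1{\lambda^t(x)}}.$$

Each layer of $\lambda^t$ has entropy at most $\log(SA)$. So Cauchy–Schwarz gives

$$\mathcal{BR}(T)\le\sqrt{2T\log(SA)\,\mathbb EU},\qquad U:=\sum_{t,x}I^t(x)\hat\sigma^t(x)^2. \tag{5}$$

Draw the sequence of rewards at each pair in advance, and reveal one per visit [10, Section 4.6]. Defining $u_n(x)$ from the first $n$ of them, we have $\sigma^t_{\min}(x)=u_{n^t(x)}(x)$. Put $C=\kappa^2(\nu^2+1)+L^2$. By (2) and $\alpha^t\ge1+n^t$, a visit to $x$ with $n^t(x)=n$ contributes to $U$ at most

$$\kappa^2u_n(x)^2+\frac C{n\vee1}. \tag{6}$$

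A pair is visited at most once per episode, so each count $n<N$ occurs at most once among its visits. By Lemma 4,

$$\mathbb EU\le SA\sum_{n=0}^{N-1}\frac{23\kappa^2(\nu^2+1)+C}{n\vee1}\le SA\big(24\kappa^2(\nu^2+1)+L^2\big)(2+\log N).$$

Together with (5), this proves (3).

If $\sigma^t\le c^t$, the first term of (6) can be dropped. A pair visited $j\ge1$ times then contributes at most

$$C\Big(1+\sum_{n=1}^{j-1}\frac1n\Big)\le C\big(1+\log (2j)\big)\le C\Big(\log N+\frac{2j}N\Big),$$

and the last expression also bounds the contribution when $j=0$. The visit counts sum to $NL$, so $U\le C(SA\log N+2L)$. If $A\ge2$, then $2L\le SA$ and (5) gives (4). If $A=1$, the regret is zero. $\square$
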